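\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\boldsymbol{1}}
\allowdisplaybreaks

\title{Central Moments and Sharp Asymptotics for the Longest Common Subsequences of Many Random Words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $m$ independent words, each made of $n$ i.i.d.\ letters with the same non-degenerate law on a finite alphabet. We prove that if $m$ exceeds a threshold depending on this law, then the $r$-th central moment, $1\le r<+\infty$, of the length of their longest common subsequences is of exact order $n^{r/2}$. Uniform letters are included. The proof rests on a second result: as $m\to\infty$, the Chv\'atal--Sankoff constant equals $p_*(1+(c_q+o(1))/\sqrt m)$, where $p_*$ is the largest letter probability, $q$ is its multiplicity, and $c_q$ is given by a variational formula over stationary processes.
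\end{abstract}

\section{Introduction and statements of results}

Lower bounds of the correct order for the fluctuations of passage times are rare outside the solvable models. For directed last passage percolation with bounded i.i.d.\ weights on an $n\times n^\alpha$ grid, $\alpha<1/3$, Houdr\'e and Xu \cite{HX} bound the $r$-th central moment from below by a multiple of $n^{r(1-\alpha)/2}$. Their method, and part of their motivation, come from the longest common subsequences (LCSs) of random words. For $m$ words of length $n$, the length of the LCSs is a last passage time in dimension $m$ with dependent weights.

The variance of this length is at most linear in $n$ \cite{Steele}. For two uniform words, Chv\'atal and Sankoff \cite{CS} expected it to be $o(n^{2/3})$, whereas Waterman \cite{Wat} expected it to be linear. Linear lower bounds are known when one letter is overwhelmingly likely \cite{LM,HM}, and when a letter is missing from one of the words \cite{HL}. These proofs exploit an asymmetry between the letters, and we know of no published linear lower bound for uniform letters, whatever the number of words. A variance lower bound is also the standing assumption in the central limit theorem of Gong, Houdr\'e and I\c{s}lak \cite{GHI} for several words.

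The first order is poorly understood too. The mean length is asymptotic to $\gamma_mn$, and the Chv\'atal--Sankoff constant $\gamma_m$ is not known for uniform letters and any $m\ge2$. Its behavior for large alphabets is the subject of \cite{KLM,KS}. For a fixed uniform alphabet of size $q$, it tends to $1/q$ as $m\to\infty$ \cite{JL,Dan}. More recently, Li, Ren and Wen \cite{LRW} proved that $\gamma_m=1/2+\Theta(m^{-1/2})$ in the binary case, with different constants in the upper and lower bounds.

Here we determine, for every letter distribution on a finite alphabet, the coefficient of $m^{-1/2}$ in $\gamma_m$ and, for all large $m$, the order of every central moment.

Let $p$ be a probability with full support on a finite alphabet $\A$, $|\A|\ge2$. Let $X^1,\dots,X^m$ be independent infinite words with i.i.d.\ letters of law $p$. Let $L_n$ be the largest length of a common subsequence of their prefixes of length $n$, and let $\gamma_m=\lim_n\E L_n/n$.

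\begin{thm}\label{thm:moments}
There is $m_0=m_0(p)$ such that, for all $m\ge m_0$, all $1\le r<+\infty$ and all large enough $n$,
\[
c\,n^{r/2}\le\mathbb M_r(L_n):=\E|L_n-\E L_n|^r\le C\,n^{r/2},
\]
where $c,C>0$ depend only on $p$, $m$ and $r$.
\end{thm}

The second result involves the greedy embedding of a word $z$ into a text $Y$. Set
\[
N_0=0,\qquad A_t=z_{N_t+1},\qquad N_{t+1}=N_t+\one(Y_{t+1}=A_t).
\]
We say that at time $t$ the \emph{reader} of $z$ has found $N_t$ letters and awaits $A_t$. Let $\mu$ be a shift-invariant probability on $[q]^{\mathbb N}$, where $[q]=\{1,\dots,q\}$, and let $h(\mu)$ be its entropy rate, in natural logarithms. Take two independent words of law $\mu$, and read both of them in one independent text with i.i.d.\ uniform letters in $[q]$. The \emph{disagreement rate} of $\mu$ is
\[
\delta(\mu)=\lim_{t\to\infty}\delta_t(\mu),\qquad \delta_t(\mu)=\Prob(A_t\ne A_t').
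\]
The limit exists by Lemma \ref{lem:filter}. Finally, let $p_*=\max_xp(x)$, let $\A_*$ be the set of letters of probability $p_*$, and let $q=|\A_*|$.

\begin{thm}\label{thm:constant}
As $m\to\infty$,
\[
\gamma_m=p_*\left(1+\frac{c_q+o(1)}{\sqrt m}\right),\qquad c_q=\sup_\mu\sqrt{2h(\mu)\delta(\mu)},
\]
the supremum being over all shift-invariant probabilities on $[q]^{\mathbb N}$.
\end{thm}

For i.i.d.\ uniform words, the readers pass from agreement to disagreement with probability $(q-1)/q^2$ at each step, and back with probability $2/q^2$. Hence $\delta=(q-1)/(q+1)$ in that case. Since always $\delta\le1-1/q$,
\[
\frac{q-1}{q+1}\,2\ln q\le c_q^2\le\frac{q-1}{q}\,2\ln q.
\]
In particular $c_q>0$ for $q\ge2$. For two letters, the i.i.d.\ uniform law is not optimal, and $0.714<c_2<0.755$.

The paper is organized as follows. Section \ref{sec:prelim} shows that a Gaussian field indexed by words has, to first order, a maximum at least as large as that of a random energy model in the sense of Derrida \cite{Der}. It then gives a matching entropy bound. Section \ref{sec:constant} deduces Theorem \ref{thm:constant}. Because the two bounds match, an optimal subsequence has no entropy left to fit any one word much better than the others. In Section \ref{sec:moments}, this allows us to replace a block of one word by a shorter periodic word at negligible cost, and Theorem \ref{thm:moments} follows. The last section discusses the binary constant and the limits of the method.

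\section{Preliminaries}\label{sec:prelim}

For $y\in\mathbb N^m$, let $L(y)$ be the length of the LCSs of the prefixes of lengths $y_1,\dots,y_m$. By superadditivity and the bounded differences inequality, $L(\lfloor nv\rfloor)/n$ converges in $L^1$ to a constant $\gamma(v)$, for each $v\in\mathbb R_+^m$. The function $\gamma$ is concave, homogeneous, symmetric and $1$-Lipschitz for the norm $|v|=\sum_a|v_a|$, and $\E L(y)\le\gamma(y)$. With $\lambda=\gamma_m/m$, concavity and symmetry give
\[
\psi(v):=\lambda|v|-\gamma(v)\ge0.
\]
Let $\F=\{v\ne0:\psi(v)=0\}$. This cone contains the diagonal, and may be larger.

For a finite word $z$, let $T(z)$ be the time at which its reader finishes. We write $T^a(z)$ when the text is $X^a$. This time is a sum of independent geometric variables with means $1/p(z_i)$. Probabilities on the alphabet are viewed as vectors, $e_x$ is the point mass at $x$, and $\|\cdot\|$ is the Euclidean norm. Apart from the Shannon--McMillan theorem and basic properties of the entropy rate, the standard tools used below can be found in \cite{BLM}. In the first two subsections, the text $Y$ is uniform on $[q]$.

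\subsection{The Disagreement Rate}

Let the word $Z$ have the shift-invariant law $\mu$, and let $w_t=w_t(Y_1,\dots,Y_t)$ be the conditional law of $A_t$ given the text.

\begin{lem}\label{lem:filter}
We have $\delta_t=1-\E\|w_t\|^2=\E\|e_{A_t}-w_t\|^2$ and, for $u\le t$,
\begin{equation}\label{eq:filter}
\E\|w_t(Y_1,\dots,Y_t)-w_u(Y_{t-u+1},\dots,Y_t)\|^2=\delta_u-\delta_t.
\end{equation}
\end{lem}

\begin{proof}
Given the text, $A_t$ and $A_t'$ are independent with law $w_t$, which gives the first claim. For every fixed word, $N_s$ is binomial with parameters $s$ and $1/q$. So $N_s$ is independent of $Z$. The part of $Z$ which is unread at time $s$ therefore has law $\mu$, and it is independent of $Y_{s+1},Y_{s+2},\dots$. With $s=t-u$, this shows that $w_u(Y_{t-u+1},\dots,Y_t)$ is the conditional expectation of $e_{A_t}$, and thus of $w_t$, given these $u$ letters. Now \eqref{eq:filter} is Pythagoras' theorem.
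\end{proof}

So $\delta_t$ decreases, and it is the least mean square error in predicting the awaited letter from the text. For two fixed words, put
\[
d_\tau(z,z')=\frac1\tau\sum_{t=0}^{\tau-1}\Prob(A_t\ne A_t').
\]
This depends only on their first $\tau$ letters. The next lemma reduces the supremum defining $c_q$ to well-behaved laws.

\begin{lem}\label{lem:nice}
Let $h(\mu)>0$ and $\varepsilon>0$. There is an ergodic shift-invariant law $\nu$ such that:
\begin{enumerate}
\item[(i)] $h(\nu)\ge h(\mu)$ and $\delta(\nu)\ge\delta(\mu)-\varepsilon$;
\item[(ii)] for some $c>0$, each letter takes any given value with conditional probability at most $e^{-c}$, given the preceding letters;
\item[(iii)] $d_\tau\to\delta(\nu)$ in $\nu\otimes\nu$-probability, as $\tau\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
Cut between consecutive positions independently with probability $\kappa$, and fill the resulting pieces with independent words of law $\mu$. The law $\nu$ so obtained is shift-invariant and mixing. Conditioning on the cuts gives $h(\nu)\ge h(\mu)$. Property (ii) holds since the first letter of a piece is not deterministic.

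From now on $w_t$ refers to $\nu$. At each step the reader starts a new piece with probability $\kappa/q$, independently of the past. Let $S\le t$ be the time at which it started its current piece, so that $\E(t-S)\le q/\kappa$. Condition on $S=t-u$ and on the text up to time $S$. Then the word filling that piece and the next $u$ letters of the text have, with respect to their product law, a density $f$ proportional to $(1-\kappa)^{N_u}$. As $N_u$ is binomial,
\[
\E f^2=\left(1+\frac{\kappa^2(q-1)}{(q-\kappa)^2}\right)^u\le e^{\kappa^2u}.
\]
So this conditional law is within $C\kappa\sqrt u$ of the product law in total variation. Under the product law, every predictor has mean square error at least $\delta(\mu)$. Since $\|e_{A_t}-w_t\|^2\le2$, we get $\delta_t(\nu)\ge\delta(\mu)-C\sqrt\kappa$. This proves (i) for small $\kappa$.

For (iii), let $V_t=e_{A_t}-w_t$ and $V_t'=e_{A_t'}-w_t$, and write
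\begin{equation}\label{eq:agree}
\one(A_t=A_t')=\langle V_t,e_{A_t'}\rangle+\langle V_t',w_t\rangle+\|w_t\|^2.
\end{equation}
Let $\xi_t$ be the first term on the right, and let $s<t$. Condition on $Y$, on the second word, and on the pieces of the first word up to the one being read at time $s$. This determines $\xi_s$ and the starting time $S'>s$ of the next piece. If $S'\le t$, the conditional mean of $V_t$ is $w_{t-S'}(Y_{S'+1},\dots,Y_t)-w_t$. By \eqref{eq:filter}, for $K\le t-s$,
\[
|\E\xi_s\xi_t|\le C\sum_{j=1}^K\sqrt{\delta_{t-s-j}(\nu)-\delta(\nu)}+C(1-\kappa/q)^K.
\]
Hence $\E\xi_s\xi_t\to0$ as $t-s\to\infty$, and $\tau^{-1}\sum_{t<\tau}\xi_t\to0$ in $L^2$. The second term of \eqref{eq:agree} is handled in the same way, with the two words exchanged. The third has mean $1-\delta_t(\nu)$. Averaging \eqref{eq:agree} over $t<\tau$ and over $Y$ proves (iii).
\end{proof}

\subsection{Decorrelation of Two Readers}

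Let $q\ge2$. For an integer $k$, set
\[
W=k^{20},\qquad b=W^2,\qquad b'=b^{3/4}.
\]
For $z\in[q]^b$, let $\hat z$ be $z$ followed by $b'$ copies of the letter $1$. For the reader of $\hat z$, with $T=T(\hat z)$, the process $N_{t\wedge T}-(t\wedge T)/q$ is a martingale. Let $M(z)$ be its value at time $qb$. Let $(G_z)_{z\in[q]^b}$ be the centered Gaussian vector with the covariance of $(M(z))_{z\in[q]^b}$.

\begin{prop}\label{prop:gauss}
$\liminf_{k\to\infty}b^{-1}\E\max_zG_z\ge c_q$.
\end{prop}

To prove this, we build a large family of words and bound the distances between all its members from below. Fix an ergodic $\nu$ satisfying (ii) and (iii) of Lemma \ref{lem:nice}, with $h=h(\nu)>0$ and $\delta=\delta(\nu)>0$. Fix $0<\varepsilon<\min(h,\delta)$.

Let $\nu_k$ be the law of the first $k$ letters, conditioned on forming a word of $\nu$-probability at most $e^{-(h-\varepsilon/2)k}$. By the Shannon--McMillan theorem, the conditioning event has probability tending to $1$. Divide the positions $1,\dots,b$ into $b/k$ \emph{slots} of length $k$. For each slot, draw a list of $\Lambda=\lceil e^{(h-\varepsilon)k}\rceil$ entries, all independent with law $\nu_k$. An index $\sigma\in[\Lambda]^{b/k}$ chooses an entry for each slot, and so defines a word $z^\sigma\in[q]^b$. Divide the positions also into $W$ \emph{windows} of length $W$. Call $\sigma$ \emph{regular} if:
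\begin{enumerate}
\item[(R1)] the only occurrences of list entries as substrings of $z^\sigma$ are those of the chosen entries, each in its own slot;
\item[(R2)] for every word $u$ of length at most $3k$ and every window, the number of occurrences of $u$ in $z^\sigma$ starting in that window is within $W/k^4$ of its mean over the lists.
\end{enumerate}
For fixed $u$, the mean in (R2) is $W(\nu(u)+o(1))$. Moreover, a substring of length $l\le3k$ meets at most four slots, and $\nu_k\le2\nu$ for large $k$. So, by Lemma \ref{lem:nice}(ii), the mean is at most $16We^{-cl}$ for every $u$ of length $l$.

\begin{lem}\label{lem:regular}
The lists can be chosen so that the proportion of regular indices tends to $1$.
\end{lem}

\begin{proof}
It suffices to show that a fixed $\sigma$ is regular with probability tending to $1$. The entries that it does not choose are independent of $z^\sigma$. So one of them occurs in $z^\sigma$ with probability at most $2b^2\Lambda e^{-(h-\varepsilon/2)k}$. By Lemma \ref{lem:nice}(ii), some substring of length $k$ occurs twice with probability at most $16b^2e^{-ck}$. This deals with (R1). A count in (R2) depends on at most $W/k+3$ slots, each of which changes it by at most $4k$. It deviates by $W/k^4$ with probability at most $2\exp(-c'k^{11})$, and there are at most $Wq^{3k+1}$ counts.
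\end{proof}

Fix such lists. The next lemma is the main estimate. It holds for every pair of regular words, including pairs whose slots differ in only a few letters.

\begin{lem}\label{lem:pair}
Uniformly over regular $\sigma$ and $\sigma'$, with $\Delta=\#\{j:\sigma_j\ne\sigma_j'\}$,
\[
\E\big(M(z^\sigma)-M(z^{\sigma'})\big)^2\ge2(\delta-\varepsilon)k\Delta-o(b).
\]
\end{lem}

\begin{proof}
Write $z,z'$ for the two words and $\zeta=T(z)\wedge T(z')$, so that $\E|\zeta-qb|=O(W)$. Until time $\zeta$, the pair $x_t=(N_t,N_t')$ is a Markov chain on $\{0,\dots,b-1\}^2$. Call $(i,i')$ a \emph{fork} if $z_{i+1}\ne z'_{i'+1}$. From a fork, the next jump is $(1,0)$ or $(0,1)$, with equal probabilities. From any other point it is $(1,1)$. Given the jumps, the holding times have means at most $q$. Before time $\zeta$, the difference of the two martingales has increments of conditional variance $2/q$ at forks. Therefore
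\begin{equation}\label{eq:forks}
\E(M(z)-M(z'))^2\ge\frac2q\,\E\#\{t<\zeta:x_t\text{ is a fork}\}-O(W).
\end{equation}

Let $\pi(x)$ be the probability that the chain visits $x$. We claim that
\begin{equation}\label{eq:krylov}
\sum_{x\text{ fork}}\pi(x)^2\le2W.
\end{equation}
This is a discrete analogue of Krylov's $L^2$ estimate for occupation measures \cite{Kry}. To prove it, run the jumps with the clock $s=i+i'$, so that a diagonal jump takes two units, and freeze the chain when it exits. The offset $D_s=i-i'$ is a martingale with steps in $\{-1,0,1\}$. For an independent copy $\tilde D$, the process $|D_s-\tilde D_s|$ is a submartingale. Its expected increment is $1$ when both copies are at the same fork. So the sum in \eqref{eq:krylov} is at most $\E|D_{2b}-\tilde D_{2b}|\le2W$.

Fix integers $K,l_0,\tau$. Call $(i,i')$ \emph{good} if $i,i'\le b-\tau$ and the two words following these positions have $d_\tau\ge\delta-\varepsilon$. Otherwise call it \emph{bad}. Each time belongs to at most $\tau$ intervals $[t,t+\tau)$, so the Markov property gives
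\begin{equation}\label{eq:good}
\E\#\{t<\zeta:x_t\text{ is a fork}\}\ge(\delta-\varepsilon)\,\E\#\{t<\zeta:x_t\text{ is good}\}.
\end{equation}
Every bad point $(i,i')$ is of one of four kinds. We bound the expected time spent at each kind.

\emph{(a) Position $i+1$ is in a slot where $\sigma$ and $\sigma'$ agree.} The expected time is at most $q(b-k\Delta)$.

\emph{(b) $i=i'$, and $i+1$ is in a slot where they differ.} By (R1) the two entries are different words, so the diagonal has a fork in this slot. The chain therefore cannot visit this part of the diagonal without entering or leaving the diagonal there. The successive values of the offset form a simple random walk of at most $2b$ steps, which makes $O(W)$ steps from or to $0$ on average. The expected time is thus $O(kW)=o(b)$.

\emph{(c) $|i-i'|>KW$.} By Doob's inequality, the expected time is at most $4qb/K^2$.

\emph{(d) $0<|i-i'|\le KW$.} Let $B$ be the set of these bad points. For a point $x$, let $\ell(x)$ be the length of the longest common prefix of the two words following $x$. Let $f(x)$ be the number of points of $B$ among $x+(j,j)$, $0\le j\le\ell(x)$. Every visit to $B$ follows a last jump from a fork. Hence, by \eqref{eq:krylov} and the Cauchy--Schwarz inequality,
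\begin{equation}\label{eq:CS}
\sum_{x\in B}\pi(x)\le\sum_{y\text{ fork}}\pi(y)\,\frac{f(y+(1,0))+f(y+(0,1))}2\le\Big(2W\sum_xf(x)^2\Big)^{1/2}.
\end{equation}
Off the diagonal $\ell(x)<2k$, since otherwise an entry of $z$ would occur in $z'$ outside its own slot. By (R2), for each $i$ and each $l\le2k$, at most $(2K+2)W(16e^{-cl}+k^{-4})$ values of $i'$ within $KW$ of $i$ have $\ell(i,i')\ge l$. The points with $\ell(x)>l_0$ therefore contribute at most
\[
CKW^3\Big(\sum_{l>l_0}l^2e^{-cl}+\frac1k\Big)
\]
to $\sum f^2$. The other points contribute at most $(l_0+1)^2|B|$. Now $B$ is covered by $(2K+3)W$ products of two windows. By (R2), the proportion of bad points in each product is $\eta_\tau+o(1)$, where $\eta_\tau=\nu\otimes\nu(d_\tau<\delta-\varepsilon)$. By Lemma \ref{lem:nice}(iii), $\eta_\tau\to0$.

Choose $K$ large, then $l_0$, then $\tau$, and let $k\to\infty$. Since $W^2=b$, \eqref{eq:CS} shows that the times in (b), (c) and (d) add up to an arbitrarily small multiple of $b$. The expected time spent at good points is therefore at least $qk\Delta-o(b)$, and the lemma follows from \eqref{eq:forks} and \eqref{eq:good}.
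\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:gauss}}]
With independent standard normal variables $g_{j,l}$, set
\[
\tilde G_\sigma=\sqrt{(\delta-\varepsilon)k}\,\sum_{j=1}^{b/k}g_{j,\sigma_j}.
\]
The maximum over all $\sigma$ is taken slot by slot, so its mean is $b(\sqrt{2(h-\varepsilon)(\delta-\varepsilon)}+o(1))$. The maximizer is uniformly distributed and independent of the maximum, and each $\tilde G_\sigma$ has variance at most $b$. By Lemma \ref{lem:regular}, the maximum over regular $\sigma$ thus has the same asymptotic mean.

Add to the variables $G_{z^\sigma}$, for regular $\sigma$, independent centered normal variables with a suitable common variance $o(b)$. This increases their expected maximum by $o(b)$, as there are $e^{O(b)}$ of them. By Lemma \ref{lem:pair}, their increments then dominate those of $\tilde G$ in $L^2$. The Sudakov--Fernique inequality gives
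\[
\liminf_kb^{-1}\E\max_zG_z\ge\sqrt{2(h-\varepsilon)(\delta-\varepsilon)}.
\]
Let $\varepsilon\to0$ and use Lemma \ref{lem:nice}(i).
\end{proof}

\subsection{An Entropy Bound}

We return to a general law $p$, and identify $\A_*$ with $[q]$. Constant subsequences show that $\gamma_m\ge p_*$, so that
\[
s_m:=\sqrt m\,(1-p_*/\gamma_m)\ge0.
\]

\begin{prop}\label{prop:upper}
We have $\limsup_ms_m\le c_q$. If moreover $s_m\to c_q$, then
\begin{equation}\label{eq:noshort}
\liminf_{m\to\infty}\ \inf_{v\in\F}\frac{v_1}{\gamma(v)}\ge\frac1{p_*}.
\end{equation}
\end{prop}

We begin with a counting lemma. Call $z\in\A^n$ \emph{$s$-fast} if
\[
\sum_{a=1}^mT^a(z)\le n\Big(1+\frac{m-s\sqrt m}{p_*}\Big).
\]
If $v\in\F$ and $\gamma(v)=1$, then $|v|=(m-s_m\sqrt m)/p_*$. Hence a common subsequence of length $n$ of prefixes with total length at most $n(|v|+1)$ is $s_m$-fast.

\begin{lem}\label{lem:count}
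Each of the following holds for all large $m$, with probability tending to $1$ as $n\to\infty$.
\begin{enumerate}
\item[(i)] For any given $\rho>0$, every $0$-fast word has at most $\rho n$ letters outside $\A_*$.
\item[(ii)] For any given $s>0$, every $s$-fast word has at least $\rho n$ indices $i$ with $z_i\ne z_{i+1}$, where $\rho=\rho(s,p)>0$.
\end{enumerate}
\end{lem}

\begin{proof}
The sum $\sum_aT^a(z)$ has $mn$ independent non-negative terms with bounded second moments. So it falls $x$ below its mean with probability at most $\exp(-cx^2/(mn))$. Its mean is at least $mn/p_*$, and is larger by $c\rho mn$ if $z$ has more than $\rho n$ letters outside $\A_*$. Such a word is $0$-fast with probability at most $\exp(-c'\rho^2mn)$, and a union bound over $\A^n$ gives (i). Any word is $s$-fast with probability at most $\exp(-c's^2n)$. For small $\rho$, at most $\exp(c's^2n/2)$ words have fewer than $\rho n$ changes of letter, which gives (ii).
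\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:upper}}]
First fix $m$ and $v\in\F$ with $\gamma(v)=1$. Put $\alpha_a=1-p_*v_a$, so that $\sum_a\alpha_a=s_m\sqrt m$. Choose $y=nv+o(n)$ with $\Prob(L(y)\ge n)\to1$. Let $Z$ be the lexicographically first common subsequence of length $n$ of these prefixes, or $1^n$ if there is none.

Along a subsequence of $n$, the law of $Z$ seen from a uniform position converges to a shift-invariant law $\mu_m$ on $\A^{\mathbb N}$. We may also assume that the normalized mutual informations $I(Z;X^a)/n$ converge, to limits $\iota_a$. The words $X^a$ are independent, so $\sum_aI(Z;X^a)\le H(Z)$. By subadditivity and concavity of entropy,
\begin{equation}\label{eq:budget}
\sum_a\iota_a\le h(\mu_m)\le\ln|\A|.
\end{equation}

Let $w$ be any map from $\A^u$ to the probabilities on $\A_*$. For a text $Y$ of law $p$, let $w_t=w(Y_{t-u+1},\dots,Y_t)$ if $t\ge u$, and $w_t=e_1$ otherwise. For the reader of a fixed $z\in\A^n$, put $V_t=e_{A_t}-w_t$ and
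\[
R=\sum_{t<T(z)}V_t(Y_{t+1}),\qquad Q=p_*\sum_{t<T(z)}\|V_t\|^2.
\]
Given the past, $V_t(Y_{t+1})$ has mean $p(A_t)-p_*\le0$ and second moment at most $p_*\|V_t\|^2$. It is also bounded by $1$. Hence $\E\exp(\theta R-\frac12\theta^2e^\theta Q)\le1$ for $\theta>0$. Now take $(z,Y)=(Z,X^a)$. The variational formula for relative entropy gives
\begin{equation}\label{eq:DV}
\theta\,\E R\le I(Z;X^a)+\tfrac12\theta^2e^\theta\,\E Q.
\end{equation}
On the left,
\[
R\ge n-\sum_{t<y_a}w_t(X^a_{t+1})-(T^a(Z)-y_a)_+,
\]
and the last term has mean $o(n)$. So $\E R\ge n\alpha_a-o(n)$.

To estimate $\E Q$, fix $z$ again and cut the text at the times when letters are found. The resulting stretches are independent. The contribution to $Q$ of the $i$-th stretch depends only on the stretches $i-u,\dots,i$, and is at most twice its length. Splitting the indices into $u+1$ residue classes and using H\"older's inequality, we get
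\[
\ln\E e^{\xi(Q-\E Q)}\le C_u\xi^2n,\qquad 0\le\xi\le1/C_u.
\]
Let $\E_0$ denote the expectation when the text is independent of $Z$. A second use of the variational formula gives $\E Q\le\E_0Q+I(Z;X^a)/\xi+C_u\xi n$. Under $\E_0$, the reader awaits $z_i$ for a mean time $1/p(z_i)$. The Markov property at time $t-u$ then shows that $\E_0Q/n$ converges to $D_w(\mu_m)$, where
\[
D_w(\mu)=\int\frac{p_*}{p(z_1)}\,\E\|e_{A_u}-w(Y_1,\dots,Y_u)\|^2\,\mu(dz).
\]
Optimizing $\xi$ and enlarging $C_u$, we deduce from \eqref{eq:DV} that
\begin{equation}\label{eq:oneword}
\theta\alpha_a\le\iota_a+\tfrac12\theta^2e^\theta\big(D_w(\mu_m)+C_u\sqrt{\iota_a}\big)
\end{equation}
for all $a$, $\theta$ and $w$. The constant $C_u$ depends only on $u$ and $p$.

Now let $m\to\infty$, with any choice of $v$ for each $m$. Pass to a subsequence along which $\mu_m\to\mu$, $\iota_1\to\iota$ and $s_m\to s\in[0,\infty]$. By Lemma \ref{lem:count}(i), $\mu$ is carried by $\A_*^{\mathbb N}$. Also $\limsup h(\mu_m)\le h(\mu)$, and $D_w$ is continuous. For words in $\A_*$, the other letters of the text play no role. Thus $\min_wD_w(\mu)=\E\delta_J(\mu)$, with $J$ binomial with parameters $u$ and $qp_*$. This tends to $\delta(\mu)$ as $u\to\infty$.

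Sum \eqref{eq:oneword} over $a\ge2$, with $\theta=x/\sqrt m$. Use \eqref{eq:budget}, $\alpha_1\le1$ and $\sum_a\sqrt{\iota_a}\le\sqrt{m\ln|\A|}$. Letting $m\to\infty$ and then $u\to\infty$, we obtain $xs\le h(\mu)-\iota+x^2\delta(\mu)/2$ for every $x>0$. Hence
\[
s\le\sqrt{2(h(\mu)-\iota)\,\delta(\mu)}\le c_q.
\]
This is the first claim. If $s=c_q>0$, these inequalities force $\iota=0$. If $c_q=0$, then $q=1$ and $\iota\le h(\mu)=0$. In both cases, \eqref{eq:oneword} with $a=1$ and a fixed small $\theta$ gives $\limsup\alpha_1\le C\theta$. So $\limsup\alpha_1\le0$, which is \eqref{eq:noshort}.
\end{proof}

\section{Proof of Theorem \ref{thm:constant}}\label{sec:constant}

By Proposition \ref{prop:upper}, it remains to prove that $\liminf s_m\ge c_q$. We may assume $q\ge2$. Deleting the letters outside $\A_*$ leaves uniform words of length about $qp_*n$, so we may also assume that $p$ is uniform on $[q]$.

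Take $k=\lceil\ln m\rceil$, and let $b$, $b'$, $M$ and $G$ be as in Proposition \ref{prop:gauss}. Let $M^a(z)$ be the variable $M(z)$ for the text $X^a$. We first compare $\sum_aM^a$ with $\sqrt m\,G$ by Lindeberg's method, smoothing the maximum as in \cite{Cha}. The function
\[
F(x)=\beta^{-1}\ln\sum_{z\in[q]^b}e^{\beta x_z}
\]
is within $b\ln q/\beta$ of $\max_zx_z$. Its third derivative in a direction $\xi$ is at most $8\beta^2\|\xi\|_\infty^3$ in absolute value. We have $\|M^a\|_\infty\le qb$ and $\E\|G\|_\infty^3\le Cb^3$. Replacing the vectors $M^a$ one at a time by independent copies of $G$ gives
\[
\Big|\E\max_z\sum_aM^a(z)-\sqrt m\,\E\max_zG_z\Big|\le\frac{Cb}\beta+Cm\beta^2b^3.
\]
For $\beta=(mb^2)^{-1/3}$, the right side is $o(b\sqrt m)$. Therefore
\begin{equation}\label{eq:stage}
\E\max_z\sum_aM^a(z)\ge(c_q-o(1))\,b\sqrt m.
\end{equation}

Let $z^*$ be the lexicographically first maximizer. It depends only on the first $qb$ letters of each text. Embed $\hat z^*$ greedily in all the texts, and discard the first $U_a=\max(T^a(\hat z^*),qb)$ letters of $X^a$. What remains is again a family of independent uniform words. By optional stopping after time $qb$,
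\[
\E T^a(\hat z^*)=q\big(b+b'-\E M^a(z^*)\big).
\]
For fixed $z$, Hoeffding's inequality gives $\Prob(T^a(\hat z)<qb)\le e^{-2\sqrt b/q}$. Let $J(z)$ be the number of texts for which this event occurs. Then
\[
\E J(z^*)\le\ln\sum_z\E e^{J(z)}\le b\ln q+2me^{-2\sqrt b/q}\le Cb.
\]
The construction is symmetric in the $m$ texts. So, by \eqref{eq:stage}, for every $a$,
\[
\E U_a\le q(b+b')-\frac{q(c_q-o(1))b}{\sqrt m}+\frac{Cb^2}m.
\]
Repeat this step indefinitely. Each step adds $b+b'$ letters to a common subsequence, and the law of large numbers gives $\gamma_m\ge(b+b')/\E U_1$. Since $b'=o(b)$ and $b=o(\sqrt m)$, we conclude that
\[
\frac1{q\gamma_m}\le1-\frac{c_q-o(1)}{\sqrt m}.
\]
Hence $s_m\to c_q$, which is the assertion of the theorem. \qed

\section{Proof of Theorem \ref{thm:moments}}\label{sec:moments}

As in \cite{LM,HM,HX}, we look for a local modification with a systematic effect on the passage time. Ours inserts a periodic word. That periodic words can do better than random ones was observed by Bukh and Cox \cite{BC}, and the effect of inserting long blocks was studied in \cite{AHM}.

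For an infinite word $\omega$ and $\vartheta>0$, let $\omega^{(b)}$ be the prefix of $\omega$ of length $b-\lceil\vartheta b\rceil$. Here $b$ is a new integer parameter. For $t=(t_2,\dots,t_m)$, let $\phi_b(t)$ be the mean length of the LCSs of $\omega^{(b)}$ and of the prefixes of $X^2,\dots,X^m$ of lengths $t_2,\dots,t_m$.

\begin{lem}\label{lem:periodic}
There are a periodic word $\omega$, a number $\vartheta\in(0,1/2)$ and an integer $m_0$, depending only on $p$, with the following property. For $m\ge m_0$ and $\eta>0$, there is $K$ such that, for all large $b$ and all $t$,
\begin{equation}\label{eq:periodic}
\phi_b(t)\ge\gamma(b,t)-\eta b-K\psi(b,t).
\end{equation}
\end{lem}

\begin{proof}
We first choose $\omega$ and $\vartheta$ so that, for large $m$ and with probability tending to $1$, every $s_m$-fast word of length $n$ embeds in the first $(1-2\vartheta)n/p_*$ letters of $\omega$.

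If $p$ is uniform, let $\omega$ have period $12\cdots q$. Finding a letter takes at most $q$ steps, and at most $q-1$ steps if it differs from the previous letter. Since $s_m\to c_q>0$, Lemma \ref{lem:count}(ii) shows that $(q-\rho)n$ letters of $\omega$ suffice.

If $p$ is not uniform, then $q<1/p_*$. Let the period of $\omega$ consist of $P$ copies of $12\cdots q$, followed by the other letters once each. At least $P$ letters are found in any period during which only letters of $\A_*$ are awaited. Any other letter is awaited during at most two periods. By Lemma \ref{lem:count}(i), it suffices to take
\[
(Pq+|\A|)(n/P+2\rho n+1)
\]
letters of $\omega$. Choose $P$ large and then $\rho$ small.

By Theorem \ref{thm:constant} and \eqref{eq:noshort}, for large $m$ every $v$ in $\F_1=\F\cap\{v_1=1\}$ satisfies $\gamma(v)\le p_*/(1-\vartheta)$. Fix such $m$ and $v$, and let $\varepsilon>0$ be small. With probability tending to $1$, the prefixes of lengths $\lfloor bv\rfloor$ have a common subsequence of length $n=\lfloor(1-\varepsilon)\gamma(v)b\rfloor$, and it is $s_m$-fast. It therefore embeds in the first $b(1-2\vartheta)/(1-\vartheta)$ letters of $\omega$, and so in $\omega^{(b)}$. Thus
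\[
\liminf_{b\to\infty}b^{-1}\phi_b(\lfloor bv_2\rfloor,\dots,\lfloor bv_m\rfloor)\ge\gamma(v),\qquad v\in\F_1.
\]
On $\{v_1=1\}$ we have $\gamma\le1$, so $\psi$ tends to infinity there and $\F_1$ is compact. Both $\phi_b$ and $\gamma$ are $1$-Lipschitz. Hence $\phi_b(t)\ge\gamma(b,t)-\eta b$ for all large $b$, whenever $(1,t/b)$ lies in a small fixed neighborhood of $\F_1$. Outside this neighborhood, $\psi(b,t)\ge b/K\ge\gamma(b,t)/K$ for some $K$, and \eqref{eq:periodic} is trivial.
\end{proof}

From now on $m\ge m_0$ is fixed, and constants may depend on it. Consider prefixes of lengths $y\in[n,n+b]^m$. Cut the first one into $J=\lfloor y_1/b\rfloor$ blocks of length $b$ and a remainder. Let $L^{(j)}$ be the length of the LCSs after the $j$-th block has been replaced by the shorter word $\omega^{(b)}$.

\begin{lem}\label{lem:replace}
Let $\eta>0$. If $b$ is large enough, then for all large $n$ and all such $y$,
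\[
\frac1J\sum_{j=1}^J\E L^{(j)}\ge\E L(y)-2\eta b.
\]
\end{lem}

\begin{proof}
Cut each of the other prefixes into $J+1$ consecutive intervals, possibly empty. Let $t_j$ list the lengths of the $j$-th intervals. Let $\ell_j$ be the length of the LCSs of these intervals and the $j$-th block, and let $\ell_j'$ be the same with $\omega^{(b)}$ in place of the block. For a fixed cutting,
\[
\E\ell_j\le\gamma(b,t_j),\qquad\E\ell_j'=\phi_b(t_j).
\]
Moreover, changing one letter changes each of $\sum_j\ell_j$ and $\sum_j\ell_j'$ by at most $1$. There are at most $\exp(Cn\ln b/b)$ cuttings. By the bounded differences inequality, the largest deviation of either sum from its mean, over all cuttings, has expectation at most $E:=Cn\sqrt{\ln b/b}$.

Now use a cutting induced by an optimal common subsequence. For it,
\[
\sum_{j\le J}\ell_j\ge L(y)-b,\qquad L^{(j)}\ge L(y)-\ell_j+\ell_j'.
\]
The first inequality gives
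\[
\E\sum_j\psi(b,t_j)\le\lambda|y|-\E L(y)+b+E=E+o(n).
\]
The second one and \eqref{eq:periodic} then give
\[
\sum_j\E\big(L^{(j)}-L(y)\big)\ge\E\sum_j\big(\phi_b(t_j)-\gamma(b,t_j)\big)-2E\ge-\eta bJ-(K+2)E-o(n).
\]
Since $K$ does not depend on $b$, and $J\sim n/b$, the lemma follows.
\end{proof}

Take $\eta=\lambda\vartheta/8$, fix a large $b$, and let $d=\lceil\vartheta b\rceil$. By superadditivity,
\[
\E L_{n+d}-\E L_n\ge\E L_d\ge\gamma_md/2.
\]
Lengthen the $m$ prefixes from $n$ to $n+d$ one at a time. One of these steps increases the mean by at least $\lambda d/2$. By symmetry, there is thus $y'\in\{n,n+d\}^m$ with $y'_1=n$ such that $y=y'+(d,0,\dots,0)$ satisfies
\[
\E L(y)-\E L(y')\ge\lambda\vartheta b/2.
\]
Let $E_j$ be the event that the letters of $X^1$ in positions $(j-1)b+1,\dots,jb-d$ spell $\omega^{(b)}$. These events are independent, with a common probability $\varpi>0$ that does not depend on $n$. Also $\E(L(y')\mid E_j)=\E L^{(j)}$. Lemma \ref{lem:replace} therefore gives
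\[
\frac1J\sum_{j=1}^J\big(\E(L(y')\mid E_j)-\E L(y')\big)\ge\frac{\lambda\vartheta b}4.
\]
By Bessel's inequality for the orthogonal variables $\one_{E_j}-\varpi$, followed by Jensen's inequality,
\[
\operatorname{Var}L(y')\ge\varpi\sum_{j=1}^J\big(\E(L(y')\mid E_j)-\E L(y')\big)^2\ge\varpi J\Big(\frac{\lambda\vartheta b}4\Big)^2.
\]
Since $|L(y')-L_n|\le md$, it follows that $\mathbb M_2(L_n)\ge cn$ for all large $n$.

The bounded differences inequality gives $\mathbb M_r(L_n)\le C_r(mn)^{r/2}$ for every $r\ge1$. By H\"older's inequality, $\mathbb M_2\le\mathbb M_1^{2/3}\mathbb M_4^{1/3}$, so that $\mathbb M_1(L_n)\ge c\sqrt n$. Finally $\mathbb M_r\ge\mathbb M_1^r$, and the proof is complete. \qed

\section{Conclusions and Remarks}

The formula for $c_q$ can be bounded from both sides: trial laws give lower bounds, and trial predictors give upper bounds. Take $q=2$, and let $H$ be the binary entropy function.

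For the symmetric Markov law which repeats its last letter with probability $\rho<1$, the readers pass from agreement to disagreement with probability $\rho(1-\rho)$, and back with probability $1-\rho$. So $\delta=\rho/(1+\rho)$ and $h=H(\rho)$. The choice $\rho=0.65$ gives $c_2>0.714$, whereas the i.i.d.\ uniform law gives less than $0.680$.

Conversely, let $\mu$ be any shift-invariant law, and let $\rho=\mu(z_1=z_2)$. Then $h(\mu)\le H(\rho)$ and $\Prob(A_1=Y_1)=\rho/2$. The predictor which puts mass $\rho/2$ on $Y_1$ shows that $\delta(\mu)\le\rho(1-\rho/2)$. Hence
\[
c_2^2\le\max_\rho\rho(2-\rho)H(\rho)<0.57.
\]
We do not know a closed form for $c_2$, nor a maximizing law.

The main limitation of Theorem \ref{thm:moments} is the threshold $m_0$. It comes from a compactness argument and is not explicit, so the theorem says nothing about two or three words. The size of $m$ enters only through Lemma \ref{lem:periodic}. The rest of Section \ref{sec:moments} applies to any $m\ge2$ and any words $\omega^{(b)}$ satisfying \eqref{eq:periodic}. For a given $m$, linear variance would thus follow from finding a shorter word which does as well as a random one in every direction of $\F$.

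Finally, we have not determined the dependence of the variance on $m$, nor proved a limit law. For the LCSs of at least $m_0$ words, Theorem \ref{thm:moments} does supply a variance lower bound of the kind assumed in \cite{GHI}.

\end{document}
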